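# A Statistical Query Dichotomy for Learning Generalized Linear Models from Weak Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from weak labels when the mixing matrix changes arbitrarily from one instance to another within a known set. This set is convex, semialgebraic and relatively open, and guarantees are required on its compact subsets. The class posterior follows a generalized linear model with bounded scores and a known smooth bi-Lipschitz link. We prove that classification has polynomial statistical query complexity for all such links if and only if the Bayes class is identifiable and each weak label distribution is compatible with only finitely many posteriors. The same criterion holds for ranking, and probability estimation is tractable whenever it is identifiable. The positive direction is an algorithm that runs in polynomial time for each fixed set of matrices and link. The negative direction uses a specially constructed link in general. It applies to ordinary logistic regression for two classes, and also for every maximal set of mixing matrices admitted by a classification-calibrated virtual label loss.

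## 1 Introduction

A weak label is a random observation that depends on the true class through a mixing matrix. Noisy labels, candidate sets and complementary labels are all of this kind. The matrix is rarely known exactly and may depend on the instance, so one must decide how much knowledge of it learning requires.

Cid-Sueiro [7] showed that partial knowledge can suffice for estimating posterior probabilities. Cid-Sueiro, García-García and Santos-Rodríguez [8] compared this task with classification. For losses built from virtual labels, they found that classification calibration admits larger sets of mixing matrices than properness does, and that it is compatible with convexity. Convex and lower-bounded proper losses were developed further in [19, 21].

Calibration concerns the minimizer of a risk over all functions. When the mixing matrix depends arbitrarily on the instance, that minimizer can be complicated even if the posterior is simple. A convex calibrated loss therefore need not give an efficient learner. We ask which sets of mixing matrices allow efficient learning, by loss minimization or by other means.

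Earlier answers concern particular kinds of noise. Statistical query (SQ) algorithms tolerate random classification noise [15] and instance-independent coarsening that preserves information [13]. Halfspaces with Massart noise are hard for them [6, 10, 11, 18], as are multiclass linear classifiers under certain known mixing matrices [9, 12]. With clean labels, generalized linear models with monotone links can be learned efficiently [1, 14]. We know of no earlier criterion covering general convex sets of mixing matrices.

Within the setting of Section 2, our contributions are the following.

1. We characterize tractability for classification, ranking and probability estimation. The task must be identifiable, and the weak label distribution must determine the posterior up to finitely many candidates (Section 3.1).
2. Under this condition we construct virtual labels that are polynomials of fixed degree in the scores, and derive a polynomial-time learner. The posterior need not be identifiable, and it need not be a Lipschitz function of the weak label distribution (Section 3.2).
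3. We show that a single weak label distribution with infinitely many compatible posteriors makes classification SQ-hard for some monotone single-index model (Section 3.3).
4. For the maximal calibrated sets of [8], and for independent labels with both rates unknown, we show that logistic regression in dimension $N$ has SQ complexity $N^{\Omega(\log(1/\varepsilon))}$ at excess error $\varepsilon$ (Section 4).

## 2 Formulation

### 2.1 Notation

There are $c\ge2$ classes and $d$ weak labels, and both numbers are fixed. We write $\Delta_c$ for the probability simplex, $\Delta_c^\circ$ for its relative interior, $e_i$ for the unit vectors, $\mathbb 1$ for the all-ones vector, and $T=\{\delta\in\mathbb R^c:\mathbb 1^\top\delta=0\}$. Norms are Euclidean or Frobenius unless marked otherwise. A mixing matrix is a $d\times c$ matrix with columns in $\Delta_d$. A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities.

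Constants denoted by $C$, or hidden in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the sets of mixing matrices and on the link. They do not depend on the parameters $N$, $B$ and $\varepsilon$ below.

### 2.2 Learning from Weak Labels

An instance $x\in\mathbb R^N$, with $\|x\|\le1$, is drawn from an arbitrary unknown distribution. Its class posterior is $\eta(x)$, and its weak label $z$ has distribution
$$p(x)=M(x)\eta(x).$$

A *mixing model* is a nonempty convex semialgebraic set $\mathcal Q$ of mixing matrices that is open in its affine hull. The relative interior of any polytope of mixing matrices is an example. Convexity allows the annotator of an instance to be chosen at random. We write $L$ for the span of $\mathcal Q-\mathcal Q$.

A *link* is a map $G:F\to\Delta_c^\circ$ on a polytope $F\subset\mathbb R^r$ that is $C^\infty$ on a neighbourhood of $F$ and satisfies $\|f-f'\|\le C\|G(f)-G(f')\|$. The main example is the logistic link $G(f)=\mathrm{softmax}(f_1,\dots,f_{c-1},0)$ on a box.

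For a compact $\mathcal Q_0\subset\mathcal Q$ and a link $G$, the problem $(\mathcal Q_0,G)$ consists of all distributions such that, almost surely,
$$\eta(x)=G(Wx),\qquad Wx\in F,\qquad \|W\|\le B,\qquad M(x)\in\mathcal Q_0 .$$
The learner knows $\mathcal Q$, $\mathcal Q_0$, $G$ and $B\ge1$. It does not know $W$ or the measurable function $M(\cdot)$. Since $\mathcal Q_0$ is a compact subset of a relatively open set, the assumption on the noise holds with some slack. Our algorithm uses this slack.

### 2.3 Identifiability and Tractability

We consider three tasks, each with a regret $\ell(a,\eta)$ for a decision $a$.

- In *classification*, $a$ is a class and $\ell=\max_j\eta_j-\eta_a$.
- In *ranking*, $a$ orders the classes and $\ell$ is the largest $(\eta_j-\eta_i)_+$ over pairs with $i$ placed before $j$.
- In *probability estimation*, $a\in\Delta_c$ and $\ell=\|a-\eta\|_1$.

A decision for a later task gives one for an earlier task with no larger regret. A learner must output a predictor, of any form, whose expected regret is at most $\varepsilon\le1/2$. The expectation is over training and a fresh instance.

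The posteriors compatible with a weak label distribution $p$ form the set
$$S(p)=\{\eta\in\Delta_c^\circ:\ M\eta=p\text{ for some }M\in\mathcal Q\}.$$

**Definition 1 (Identifiability).** A task is identifiable under $\mathcal Q$ if, for each $p$, some decision has zero regret on all of $S(p)$.

An SQ algorithm [15] adaptively chooses $q$ functions of $(x,z)$ with values in $[-1,1]$. It receives their expectations with adversarial error at most $\tau$. It may be randomized.

**Definition 2 (Tractability).** A task is tractable under $\mathcal Q$ if, for every compact $\mathcal Q_0\subset\mathcal Q$ and every link $G$, some SQ algorithm solves $(\mathcal Q_0,G)$ with $q$ and $1/\tau$ polynomial in $N$, $B$ and $1/\varepsilon$.

## 3 Characterization of Tractable Mixing Models

### 3.1 The Dichotomy

**Theorem 1.** *Let $\mathcal Q$ be a mixing model. Each of the three tasks is tractable under $\mathcal Q$ if and only if it is identifiable and $S(p)$ is finite for every $p$.*

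*When this holds, each problem $(\mathcal Q_0,G)$ can also be solved from $(B/\varepsilon)^{O(1)}$ weakly labelled examples, using $N(B/\varepsilon)^{O(1)}$ real arithmetic operations and evaluations of $G$. The exponents depend on $\mathcal Q$, $\mathcal Q_0$ and $G$.*

For probability estimation, identifiability means that every $S(p)$ has at most one element. That task is therefore tractable whenever it is identifiable. Classification can tolerate a finite ambiguity in the posterior, but no continuous one.

*Example 1 (A count and its parity).* Let the class be $y\in\{0,1\}$ and write $\eta=P(y=1\mid x)$. Let $z=y+y'$, where $y'$ is an independent Bernoulli variable with unknown rate $t(x)\in(1/2,1)$. The law of $z$ determines exactly the unordered pair $\{\eta,t\}$. So $S(p)$ has at most two elements, and when it has two, both exceed $1/2$. Classification is tractable, although the posterior is not identifiable.

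If only the parity of $z$ is recorded, we obtain just $(2t-1)(\eta-1/2)$. The Bayes class is still identifiable. However, $S(p)$ can now be an interval, so classification is not tractable.

The necessity of identifiability is immediate. If it fails, compactness of the decision set gives finitely many posteriors in one $S(p)$ whose total regret is bounded away from zero for all decisions. Take a constant instance and an affine link whose range contains these posteriors. They all generate the same data. The rest of Theorem 1 is proved in the next two subsections.

### 3.2 Polynomial Virtual Labels

Assume that every $S(p)$ is finite, and fix $\mathcal Q_0$ and $G$. By enlarging $\mathcal Q_0$, we may take it to be a polytope. Choose a polytope $\mathcal Q_1\subset\mathcal Q$ that contains a neighbourhood of $\mathcal Q_0$ in the affine hull of $\mathcal Q$. Choose also a polytope $\mathcal P$ with $G(F)\subset\mathcal P\subset\Delta_c^\circ$. Define
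$$\varphi_p(\eta)=\min_{M\in\mathcal Q_1}\|p-M\eta\| .$$
This function is semialgebraic, convex in $p$, and 1-Lipschitz in $\eta$ for the $\ell_1$ norm.

**Theorem 2.** *If every $S(p)$ is finite, there are constants $K$ and $C$ with the following property. For every $p\in\Delta_d$ there is a polynomial map $\psi_p:\mathbb R^r\to\mathbb R^d$, of degree at most $K$ and with coefficients bounded by $C$, such that*
$$\psi_p(f)^\top\big(MG(f)-p\big)\ \ge\ \varphi_p(G(f))^K\qquad\text{for all }f\in F,\ M\in\mathcal Q_0. \tag{1}$$

*Proof.* See the Appendix.

The degree in (1) does not depend on the target accuracy. Polynomial approximation, as in [20], would in general need a degree that grows with $1/\varepsilon$, and that degree enters the exponent of $B$.

**Proof of sufficiency in Theorem 1.** The learner is online gradient descent [22] on polynomial features. At each step it chooses its virtual labels by a minimax rule, an idea from approachability [2] and partial monitoring [17].

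*Step 1: choosing virtual labels.* For any vector $f$, put $v(f)=(1,f,f^{\otimes2},\dots,f^{\otimes K})$. Write $\psi_p(f)=\Psi_p^\top v(f)$ with $\|\Psi_p\|$ uniformly bounded. Let $R\ge1$ bound $\|\Psi_p(I-p\mathbb 1^\top)\|$ for all $p\in\Delta_d$.

We claim that for every vector $h$ there are $\hat p\in\Delta_d$ and a matrix $\tilde Y$ with $\|\tilde Y\|\le R$ such that
$$\varphi_{\hat p}(G(f))^K\le\big\langle \tilde YMG(f),\,v(f)-h\big\rangle\qquad\text{for all }f\in F,\ M\in\mathcal Q_0. \tag{2}$$

The left side minus the right side is jointly continuous and convex in $(\hat p,\tilde Y)$, and all the domains are compact. By the minimax theorem, it suffices to satisfy (2) in expectation under each given distribution of $(f,M)$. For such a distribution take
$$\hat p=\mathbb E[MG(f)],\qquad \tilde Y=\Psi_{\hat p}(I-\hat p\mathbb 1^\top).$$
Then $\tilde YMG(f)=\Psi_{\hat p}(MG(f)-\hat p)$ has mean zero, so the term in $h$ vanishes. What remains is the expectation of (1). This proves the claim.

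Inequality (2) has a fixed number of variables, and both sides are $C(1+\|h\|)$-Lipschitz in them. A deterministic grid search therefore finds $\hat p(h)$ and $\tilde Y(h)$ satisfying it up to $n^{-1/2}$, in time polynomial in $n$ and $1+\|h\|$.

*Step 2: learning.* Set $\Theta_1=0$ and $\gamma=B^K/(R\sqrt n)$. On the examples $(x_t,z_t)$, $t=1,\dots,n$, compute
$$h_t=\Theta_tv(x_t),\qquad g_t=\tilde Y(h_t)\,e_{z_t}\,v(x_t)^\top,\qquad \Theta_{t+1}=\Theta_t+\gamma g_t .$$

The block diagonal matrix $\Theta^*=\mathrm{diag}(1,W,\dots,W^{\otimes K})$ satisfies $\Theta^*v(x)=v(Wx)$ and $\|\Theta^*\|^2\le(K+1)B^{2K}$. Also $\|g_t\|^2\le(K+1)R^2$. Telescoping $\|\Theta_t-\Theta^*\|^2$ gives
$$\sum_{t=1}^n\langle g_t,\Theta^*-\Theta_t\rangle\le(K+1)RB^K\sqrt n. \tag{3}$$

Given the past and $x_t$, the expectation of the $t$-th term is the right side of (2) at $f=Wx_t$, $M=M(x_t)$ and $h=h_t$. Choose $t$ uniformly at random and let $\hat p_x=\hat p(\Theta_tv(x))$. Since $x_t$ is independent of $\Theta_t$, a fresh instance $x$ satisfies
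$$\mathbb E\,\varphi_{\hat p_x}(\eta(x))^K\le CB^K/\sqrt n. \tag{4}$$
Thus $\hat p_x$ is nearly compatible with the true posterior. It need not be close to $p(x)$.

*Step 3: decoding.* Let
$$\omega(s)=\sup_{p\in\Delta_d}\ \min_a\ \max\{\ell(a,\eta):\eta\in\mathcal P,\ \varphi_p(\eta)\le s\},$$
where an empty maximum is zero. Then $\omega(s)\to0$ as $s\to0$. Indeed, if $p_j\to p$ and $\varphi_{p_j}(\eta_j)\to0$, all limit points of $\eta_j$ lie in $S(p)$, where one decision has zero regret. Since $\omega$ is semialgebraic, $\omega(s)\le Cs^{1/b}$ for some integer $b$ (fact (S2) in the Appendix).

Take an $\ell_1$ net of $\mathcal P$ with mesh $s$, and keep the points at which $\varphi_{\hat p_x}\le2s$. Output a decision that minimizes their largest regret, up to $s$. If $\varphi_{\hat p_x}(\eta(x))\le s$, the regret is at most $\omega(2s)+Cs$. By (4) and Markov's inequality, the expected regret is at most
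$$Cs^{1/b}+CB^Ks^{-K}n^{-1/2}.$$
This is at most $\varepsilon$ for $s=\varepsilon^{O(1)}$ and $n=(B/\varepsilon)^{O(1)}$.

*Step 4: cost.* We have $\|h_t\|\le(K+1)B^K\sqrt n$. Each $h_t$ can be computed through the kernel $v(x)^\top v(x')=\sum_{j\le K}(x^\top x')^j$. This gives the stated running time.

For the SQ version, replace $g_t$ by an entrywise estimate of its mean given $\Theta_t$. There are $O(N^K)$ entries, each bounded by a constant. With inverse polynomial tolerance, (3) holds for the true means up to an additive constant, and (4) follows as before. ∎

### 3.3 Infinite Ambiguity

**Theorem 3.** *Suppose that $S(\bar p)$ is infinite for some $\bar p$. Then there are a compact $\mathcal Q_0\subset\mathcal Q$ and a link $G:[-1,1]\to\Delta_c^\circ$, with $G_i-G_j$ strictly increasing for two classes $i,j$, such that the following holds.*

*For every $K$ there are $\varepsilon_K,\kappa_K>0$ such that, for all large $N$ and with $B=O(\sqrt N)$, any SQ algorithm that solves $(\mathcal Q_0,G)$ with classification regret $\varepsilon_K$ has $q/\tau^2\ge\kappa_KN^K$.*

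*Proof.* See the Appendix.

One pair $(\mathcal Q_0,G)$ serves for all $K$, so no polynomial bound is possible. Hardness of classification implies hardness of the other two tasks. This completes the proof of Theorem 1.

In the construction, almost all instances have posteriors very close to an arc in $S(\bar p)$, and a few have a different Bayes class. Tiny changes on the common instances cancel all low-degree evidence of the rare ones. Hiding a tail in this way is an idea from lower bounds for Massart noise, in particular [11]. Here the noise alone may not offer enough freedom for the cancellation, so we obtain it by perturbing the link.

## 4 Logistic Regression and Independent Labels

The link in Theorem 3 is designed to be hard. In two important cases the logistic link is already hard.

**Theorem 4.** *Let $\mathcal Q$ be a mixing model.*

*(a) If $c=2$ and some $S(\bar p)$ is infinite, the lower bound of Theorem 3 holds for the logistic link on a bounded interval. Hence, for two classes, Theorem 1 remains true when tractability is required only for logistic links.*

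*(b) Let $c\ge2$. Suppose that, for some $M_0\in\mathcal Q$, the matrix $M_0\mathbb 1\mathbb 1^\top/c$ lies in the affine hull of $\mathcal Q$. Then there is a compact $\mathcal Q_0\subset\mathcal Q$ for which classification with the logistic link on $[-2,2]^{c-1}$ and $B=O(\sqrt N)$ requires*
$$q/\tau^2\ge N^{\Omega(\log(1/\varepsilon))}$$
*for all sufficiently small $\varepsilon$ and all $N\ge1/\varepsilon$.*

*Proof.* See the Appendix.

*Example 2 (Maximal calibrated sets).* For a virtual label matrix $\tilde Y$, the maximal set for classification and ranking calibration in [8] is
$$\mathcal W=\{M:\ \tilde YM=\lambda I+\mathbb 1w^\top\text{ for some }\lambda>0,\ w\in\mathbb R^c\}.$$
Suppose it is nonempty, and let $\mathcal Q$ be its relative interior. Right multiplication by $\mu I+(1-\mu)\mathbb 1\mathbb 1^\top/c$ preserves $\mathcal W$ for $0<\mu\le1$. So Theorem 4(b) applies to every such set.

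The obstacle here is computational. On a compact subset of $\mathcal Q$, $\lambda$ is bounded below, so the excess virtual label 0–1 risk bounds a constant multiple of the regret. Minimizing this risk empirically over linear classifiers succeeds with polynomially many examples.

*Example 3 (Independent labels).* Let $z\in\{0,1\}^c$ have independent components given the class. The true class is marked with probability $\alpha$ and each other class with probability $\beta<\alpha$. Call the mixing matrix $M_{\alpha\beta}$. Convex calibrated losses for this model are given in [8].

Let $\mathcal Q$ be the relative interior of the convex hull of the $M_{\alpha\beta}$, with $(\alpha,\beta)$ in an open box, however small. The rates may thus be random, with a law that depends on the instance.

The entries of $M_{\alpha\beta}$ are polynomials, so the affine hull of $\mathcal Q$ contains every $M_{\beta\beta}$. All columns of $M_0\mathbb 1\mathbb 1^\top/c$ equal one exchangeable law on $\{0,1\}^c$. That law is an affine combination of i.i.d. Bernoulli laws, because the binomial laws span $\mathbb R^{c+1}$. Hence Theorem 4(b) applies.

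If one of the two rates is fixed and known, all three tasks become tractable. With $\bar\alpha,\bar\beta$ the mean rates, $\mathbb E[\mathbb 1^\top z\mid x]=\bar\alpha+(c-1)\bar\beta$ determines the other rate. Then $\mathbb E[z\mid x]=(\bar\alpha-\bar\beta)\eta+\bar\beta\mathbb 1$ determines $\eta$.

## 5 Conclusions

For smooth generalized linear models and relatively open convex semialgebraic sets of mixing matrices, efficient SQ classification requires almost as much knowledge of the noise as probability estimation. The posterior must be determined up to a finite set. Together with identifiability of the task, this is also enough for a polynomial-time algorithm.

We have not optimized the exponents, which may be large. Unbounded scores, misspecified posteriors and mixing matrices on the boundary of the model lie outside the characterization.

## Appendix

We use the following standard facts about semialgebraic sets [4].

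- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. In a semialgebraic family of sets, the number of connected components is bounded, and lying in the same component is a semialgebraic relation.
- **(S2)** A bounded semialgebraic function of $s>0$ that tends to $0$ as $s\to0$ is $O(s^{1/b})$ for some integer $b\ge1$.
- **(S3)** An infinite semialgebraic set contains an injective semialgebraic curve. A semialgebraic relation has a semialgebraic selection. A semialgebraic function of one variable is analytic and algebraic outside a finite set.

### Proof of Theorem 2

We need three lemmas. The first places all nearly compatible posteriors close to a bounded number of points.

**Lemma 1.** *There are integers $J,b\ge1$ such that, for each $p\in\Delta_d$, some points $\eta_1,\dots,\eta_J\in\mathcal P$ satisfy*
$$\min_i\|\eta-\eta_i\|\le C\varphi_p(\eta)^{1/b}\qquad\text{for all }\eta\in\mathcal P .$$

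*Proof.* Let $\rho(s)$ be the supremum, over $p$, of the diameters of the components of $\{\eta\in\mathcal P:\varphi_p(\eta)\le s\}$. Then $\rho(s)\to0$ as $s\to0$. Otherwise a Hausdorff limit of components would be a connected set of positive diameter inside some $S(p)$. By (S1) and (S2), $\rho(s)\le Cs^{1/b}$.

Let $Z_p$ be the set of local minimizers of $\varphi_p$ on $\mathcal P$. By (S1) it has at most $J$ components, with $J$ independent of $p$. A function on $\mathcal P$ has only countably many local minimum values, so the continuous function $\varphi_p$ is constant on each component. Pick one point $\eta_i$ from each component, with repetitions if needed.

Given $\eta$, let $E$ be its component in the sublevel set at $s=\varphi_p(\eta)$. That sublevel set has finitely many components, all compact. Hence a minimizer of $\varphi_p$ on $E$ belongs to $Z_p$. Its whole component in $Z_p$ lies in $E$. So $E$ contains some $\eta_i$, and $\|\eta-\eta_i\|\le\rho(s)$. ∎

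The second lemma separates $p$ from $\mathcal Q_0\eta$ by a formula whose degree does not depend on their distance. It starts from a regularized projection that removes the nuisance parameters, as in functional differencing [5].

**Lemma 2.** *There are an integer $m$ and a polynomial map $\Lambda(\eta,p,\zeta)\in\mathbb R^d$ with the following property. If $\eta\in\mathbb R^c$, $p\in\mathbb R^d$ and $\varphi_p(\eta)\ge\zeta>0$, then*
$$\Lambda(\eta,p,\zeta)^\top(M\eta+\nu-p)\ge\zeta^m\qquad\text{for all }M\in\mathcal Q_0,\ \|\nu\|\le\zeta/2 .$$

*Proof.* Fix $M_0\in\mathcal Q_0$ and work in the Euclidean space $L\times\mathbb R^d$. Put
$$\mathcal K=(\mathcal Q_0-M_0)\times\{\|\nu'\|\le\tfrac12\},\qquad \mathcal K^+=(\mathcal Q_1-M_0)\times\{\|\nu'\|<1\}.$$
For some fixed $\sigma>0$, the open $\sigma$-neighbourhood of $\mathcal K$ lies in $\mathcal K^+$.

Let $A(D,\nu')=D\eta+\zeta\nu'$ and $y=p-M_0\eta$. Then $AA^\top\succeq\zeta^2I$. Define
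$$\Pi=A^\top(AA^\top)^{-1}A,\qquad w_0=A^\top(AA^\top)^{-1}y .$$
By hypothesis, the affine subspace $\{w:Aw=y\}$ misses $\mathcal K^+$. The distance from any $w$ to this subspace is $\|w_0-\Pi w\|$, so this is at least $\sigma$ on $\mathcal K$. If $X(\Pi,w_0)$ is the point of the convex set $\Pi\mathcal K$ nearest to $w_0$, it follows that
$$\langle w_0-X,\ w_0-\Pi w\rangle\ge\sigma^2\qquad(w\in\mathcal K). \tag{5}$$

The function $X$ is continuous in the pair consisting of an orthogonal projector $\Pi$ and a vector $w_0$. It is bounded by $R_0=\max_{\mathcal K}\|w\|$. Choose $R_1$ so large that, for $\|w_0\|\ge R_1$, inequality (5) holds with $X$ replaced by any vector of norm at most $R_0+1$.

Multiply $X$ by a continuous $[0,1]$-valued cutoff that equals one for $\|w_0\|\le R_1$ and vanishes for $\|w_0\|\ge R_1+1$. The result extends continuously to $w_0=\infty$. By the Stone–Weierstrass theorem, it is uniformly approximated by a polynomial map $\hat X$ in the entries of
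$$\Pi,\qquad \frac{w_0}{1+\|w_0\|^2},\qquad\frac1{1+\|w_0\|^2}.$$
Take the error below $\min\{1,\sigma^2/(2R_0+2R_1)\}$. Then (5) holds for $\hat X$ with right side $\sigma^2/2$, both for $\|w_0\|\le R_1$ and for $\|w_0\|\ge R_1$. The polynomial $\hat X$ does not depend on $(\eta,p,\zeta)$.

Set $\Lambda_0=(AA^\top)^{-1}(y-A\hat X)$. For $w\in\mathcal K$,
$$\Lambda_0^\top(y-Aw)=\langle w_0-\hat X,\ w_0-\Pi w\rangle\ge\sigma^2/2 .$$
The map $\Lambda_0$ is rational in $(\eta,p,\zeta)$. Its denominators are products of powers of the two polynomials
$$\chi_1=\det(AA^\top),\qquad\chi_2=\chi_1(1+\|w_0\|^2)=\chi_1+y^\top\mathrm{adj}(AA^\top)y .$$
Both are at least $\zeta^{2d}$. For a suitable fixed $j$, the map $\Lambda=-2\sigma^{-2}(\chi_1\chi_2)^j\Lambda_0$ is therefore polynomial. Taking $w=(M-M_0,\nu/\zeta)$ proves the lemma with $m=4dj$. ∎

The third lemma combines Kergin's interpolation scheme [16] with uniform approximation.

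**Lemma 3.** *Fix an integer $k$ and $\theta>0$. For any $f_1,\dots,f_k\in F$ there is a polynomial map $\tilde G$ such that*
$$\|G(f)-\tilde G(f)\|_1\le\theta\prod_{i=1}^k\|f-f_i\|\qquad(f\in F).$$
*Its degree and coefficients are bounded independently of the points $f_i$.*

*Proof.* Work on a compact convex neighbourhood of $F$ where $G$ is smooth. Put $G^{[0]}=G$ and
$$G^{[i]}(f)=\int_0^1 \nabla G^{[i-1]}\big(f_i+t(f-f_i)\big)\,dt .$$
Then $G^{[i-1]}(f)=G^{[i-1]}(f_i)+G^{[i]}(f)(f-f_i)$. Iterating, $G(f)$ is a polynomial of degree below $k$ with bounded coefficients, plus the tensor $G^{[k]}(f)$ applied to $f-f_k,\dots,f-f_1$.

The fields $G^{[k]}$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli and Weierstrass theorems, one finite list of polynomial fields approximates all of them to any given accuracy. Replace $G^{[k]}$ by a close enough member of such a list. ∎

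We now prove Theorem 2. Fix $p$ and abbreviate $\phi(f)=\varphi_p(G(f))$. This function is bounded and Lipschitz, uniformly in $p$.

For each $\eta_i$ of Lemma 1, choose $f_i\in F$ minimizing $\|G(f_i)-\eta_i\|$. Then $\|G(f)-G(f_i)\|\le2\|G(f)-\eta_i\|$, and so
$$\min_i\|f-f_i\|\le C\phi(f)^{1/b}.$$

Consider the quadratic polynomials $\rho_i(f)=\|f-f_i\|^2+\phi(f_i)^2$. Since $\phi$ is Lipschitz, every $i$ satisfies $\phi^2/C\le\rho_i\le C$ on $F$. The index of the nearest $f_i$ also satisfies $\rho_i\le C\phi^{2/b}$. Hence, for a small constant $\kappa>0$, the polynomial $\zeta=\kappa\prod_{i\le J}\rho_i^{\,b}$ satisfies
$$\phi^{2bJ}/C\le\zeta\le\phi/2,\qquad \zeta(f)\ge\kappa\prod_i\|f-f_i\|^{2b}.$$

Apply Lemma 3 with $\theta=\kappa/2$ and each $f_i$ repeated $2b$ times. This gives $\|G-\tilde G\|_1\le\zeta/2$ on $F$. Therefore $\varphi_p(\tilde G(f))\ge\zeta(f)$, and $\|M(G-\tilde G)(f)\|\le\zeta(f)/2$ for every mixing matrix $M$.

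Let $\psi(f)=\zeta(f)\,\Lambda(\tilde G(f),p,\zeta(f))$. For $M\in\mathcal Q_0$,
$$\psi(f)^\top(MG(f)-p)\ge\zeta(f)^{m+1}\ge\phi(f)^{2bJ(m+1)}/C .$$
The first inequality is Lemma 2 when $\zeta(f)>0$, and it is trivial otherwise. The degree and coefficients of $\psi$ are bounded uniformly in $p$. Take $K$ at least this degree and at least $2bJ(m+1)$. Since $\phi$ is bounded, a constant multiple of $\psi$ satisfies (1). ∎

### Two Lemmas for the Lower Bounds

Let $u$ be the mean of $k$ independent uniform signs. Hoeffding's inequality and the method of types give
$$P(|u|>\varrho)\le2e^{-k\varrho^2/2},\qquad P(u=t)\ge\frac{e^{-kt^2}}{k+1}, \tag{6}$$
for every $\varrho>0$ and every possible value $t$ of $u$. The next lemma is the usual Fourier argument for statistical queries [3].

**Lemma 4.** *Let $f:[-1,1]\to F$ be affine and let $M(u)\in\mathcal Q_0$. Suppose that $g(u)=M(u)G(f(u))-\bar p$ satisfies $\mathbb E[u^jg(u)]=0$ for $0\le j\le K$. Let $\ell_0=\min_a\mathbb E\,\ell(a,G(f(u)))$ for the classification regret.*

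*In dimension $N>k$, with $B=O(\sqrt N)$, any SQ algorithm that solves $(\mathcal Q_0,G)$ with classification regret $\varepsilon$ satisfies*
$$\varepsilon\ge\ell_0-qd^2\tau^{-2}N_0^{-K},\qquad N_0=\lfloor(N-1)/k\rfloor .$$

*Proof.* Let $x=(1,\xi)/\sqrt N$ with $\xi$ uniform on $\{\pm1\}^{N-1}$. Form $k$ disjoint blocks of $N_0$ coordinates. A uniformly random secret selects one coordinate and one sign in each block. Let $u$ be the mean of the selected signed coordinates. Then $f(u)=Wx$ with $\|W\|=O(\sqrt N)$, and we use the mixing matrix $M(u)$. In the reference distribution, $z\sim\bar p$ is independent of $x$.

The conditional mean of a product of $j$ signs given $u$ is a polynomial of degree at most $j$ in $u$. So each component $g_z$, viewed as a function of $k$ signs, has no Fourier coefficient of degree at most $K$.

The mean of a query $\Phi$ differs from its reference value by $\sum_z\mathbb E[\Phi(x,z)g_z(u)]$. Average the square of the $z$-th term over the secret. The random signs remove all cross terms. By Parseval's identity for $\Phi(\cdot,z)$, the average over the selected coordinates is then at most
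$$\sum_{I\subset\{1,\dots,k\}}\hat g_z(I)^2N_0^{-|I|}\le N_0^{-K}.$$
Thus the difference exceeds $\tau$ in absolute value with probability at most $d^2\tau^{-2}N_0^{-K}$.

Run the algorithm with the reference answers. These are valid answers except with probability $qd^2\tau^{-2}N_0^{-K}$. The resulting predictor is independent of the secret. For each fixed $x$, the random secret gives $u$ its usual law, so the average regret of this predictor is at least $\ell_0$. Regret is at most one, and the bound follows. ∎

**Lemma 5.** *Let $U,V$ be Euclidean spaces and $0<\varrho<1$. Let $H_t:U\to V$ be linear maps depending continuously on $t\in(-\varrho/2,\varrho/2)$. Suppose that no nonzero polynomial map $\pi:\mathbb R\to V$ has $\pi(t)\perp H_tU$ for all $t$.*

*For every $K$ there are finitely many distinct $t_i$ in this interval, and arbitrarily large $k$ for which all $t_i$ are values of $u$, with the following property. If $g:[-1,1]\to V$ has norm at most $2$ and vanishes on $[-\varrho,\varrho]$, there are $w_i\in U$ with $\|w_i\|\le e^{-k\varrho^2/5}$ such that*
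$$\mathbb E\Big[u^j\Big(g(u)+\sum_i1[u=t_i]\,H_{t_i}w_i\Big)\Big]=0\qquad(0\le j\le K).$$

*Proof.* Consider the space of polynomial maps $\pi:\mathbb R\to V$ of degree at most $K$. By hypothesis and continuity, the functionals $\pi\mapsto\langle\pi(t),H_tw\rangle$ with $t$ rational span its dual. Finitely many values $t_i$ suffice. They are values of $u$ whenever $k$ is a multiple of twice their common denominator.

By (6), the functional $\pi\mapsto-\mathbb E\langle\pi(u),g(u)\rangle$ can be written as $\sum_i\langle\pi(t_i),H_{t_i}w_i'\rangle$ with $\|w_i'\|\le C'e^{-k\varrho^2/2}$. Here $C'$ does not depend on $k$ or $g$. Put $w_i=w_i'/P(u=t_i)$. By (6) again, $\|w_i\|\le C'(k+1)e^{-k\varrho^2/4}$, which is small enough for large $k$. ∎

### Proof of Theorem 3

*An arc of compatible posteriors.* By (S3) there are analytic algebraic curves $\Gamma(y)\in\Delta_c^\circ$ and $\hat M(y)\in\mathcal Q$, defined near $y=0$, with
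$$\hat M(y)\Gamma(y)=\bar p,\qquad\Gamma'(0)\ne0 .$$
Choose classes $i,j$ and $y_0>0$ such that $\Gamma_i'-\Gamma_j'>0$ on $[-y_0,y_0]$. Let $\mathcal Q_0$ be the convex hull of $\hat M([-y_0,y_0])$. Let $V$ be the span of the spaces $\hat M(y)T$ for $|y|\le y_0$. Put $y(s)=y_0(e^s-1)$.

*A first link.* There is a link $G^0$ on $[-1,1]$ with these properties:

- $G^0(s)=\Gamma(y(s))$ for $|s|\le1/8$;
- $G^0_i-G^0_j$ has positive derivative;
- $G^0_i-G^0_j$ exceeds $1/2$ for $s\ge1/4$ and is below $-1/2$ for $s\le-1/4$.

To build it, extend the scalar function $(\Gamma_i-\Gamma_j)(y(s))$ from $|s|\le1/6$ to a smooth function into $(-1,1)$ with the last two properties. Take any smooth curve in $\Delta_c^\circ$ along which $\eta_i-\eta_j$ equals this function. Combine that curve convexly with $\Gamma(y(s))$, using a smooth cutoff equal to one on $|s|\le1/8$ and zero on $|s|\ge1/6$.

Assign to the score $s$ the matrix $M_s=\hat M(y(s))$ if $|s|\le1/8$, and $M_s=\hat M(0)$ otherwise. Each $M_s$ maps some posterior to $\bar p$. Hence
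$$M_s\eta-\bar p\in V\qquad\text{for all }s\text{ and all }\eta\in\Delta_c . \tag{7}$$

*No polynomial relations.* Suppose that $\pi(s)=\sum_ms^m\pi_m$, with $\pi_m\in V$, is orthogonal to $M_sT$ on a subinterval of $(-1/8,1/8)$. For each $\delta\in T$, we then have on an interval
$$\sum_m\big(\log(1+y/y_0)\big)^m\,\pi_m^\top\hat M(y)\delta=0 .$$
The coefficients are algebraic functions of $y$, and the logarithm is transcendental over such functions. So every coefficient vanishes on that interval, and by analyticity on $[-y_0,y_0]$. Thus $\pi_m\perp V$, and $\pi=0$.

*Successive perturbations.* For $K=1,2,\dots$ we build a link $G^K$ and an instance of Lemma 4. Each instance uses finitely many scores.

At stage $K$, choose an interval $I_K=[s_0-\varrho,s_0+\varrho]\subset(-1/8,1/8)$ with $\varrho\le2^{-K}/20$. Choose it to avoid the earlier intervals and all scores of earlier instances. This is possible because the earlier intervals have total length below $1/10$. Earlier stages change the link only within their own intervals, so $G^{K-1}=G^0$ on $I_K$.

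Let $f(u)=s_0+u/2$ and $g(u)=M_{f(u)}G^{K-1}(f(u))-\bar p$. This function vanishes for $|u|\le\varrho$ and takes values in $V$ by (7). By the absence of polynomial relations, Lemma 5 applies with $U=T$ and $H_t=M_{f(t)}$. It gives nodes $t_m$ and corrections $w_m\in T$.

Obtain $G^K$ from $G^{K-1}$ by adding, at each $f(t_m)$, the vector $w_m$ times a standard smooth bump of height one and radius $1/(2k)$. Consecutive scores are $1/k$ apart, so the link changes at no other score of this instance. The moment condition of Lemma 4 now holds for $G^K$.

For large $k$ the bumps are supported in $I_K$. Their total $C^K$ norm is at most $k^Ke^{-k\varrho^2/5}$ times a factor independent of $k$. Choose $k$ so that this norm is at most $2^{-K}\theta$, where $\theta>0$ is a small constant.

*The limit.* The maps $G^K$ converge in every $C^m$ norm to a smooth map $G$. For small $\theta$, it stays in $\Delta_c^\circ$ and $G_i-G_j$ has positive derivative, so $G$ is a link. Later perturbations avoid earlier scores. Hence, for every $K$, the $K$-th instance satisfies the moment condition for $G$.

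In that instance, $i$ is the only Bayes class at $u=1$ and $j$ is the only one at $u=-1$. So $\ell_0>0$. Lemma 4 with $\varepsilon_K=\ell_0/2$ proves the theorem. ∎

### Proof of Theorem 4

*Part (a).* Write $G(s)=(e^s,1)/(1+e^s)$. By (S3), there is a continuous choice of $M_s\in\mathcal Q$ with $M_sG(s)=\bar p$ on a closed interval around some $s_0$. Put $f(u)=s_0+(|s_0|+1)u$, and choose $0<\varrho<1$ so that $f([-\varrho,\varrho])$ lies in that interval. Let $M(u)=M_{f(u)}$ for $|u|\le\varrho$, and $M(u)=M_{s_0}$ otherwise. Let $\mathcal Q_0$ be a compact neighbourhood of these matrices in $\mathcal Q$.

Let $V$ be the span of the columns of the matrices in $L$. Every posterior is an affine combination of $G(s_0)$ and $G(f(\varrho))$. Hence $g(u)=M(u)G(f(u))-\bar p$ lies in $V$, and it vanishes for $|u|\le\varrho$.

Take $U=L$ and $H_tD=DG(f(t))$. If a polynomial map $\pi$ into $V$ is orthogonal to all $H_tU$, then
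$$e^{f(t)}\pi(t)^\top De_1+\pi(t)^\top De_2=0\qquad(D\in L).$$
The exponential is not a rational function, so both terms vanish and $\pi=0$. Lemma 5 now gives corrections to the matrices at the nodes. For large $k$ the corrected matrices lie in $\mathcal Q_0$. Since $f(-1)<0<f(1)$, we have $\ell_0>0$, and Lemma 4 gives the lower bound.

The last assertion of (a) follows, because the argument for the necessity of identifiability also works with a logistic link.

*Part (b).* The matrices $M_\lambda=M_0(\lambda I+(1-\lambda)\mathbb 1\mathbb 1^\top/c)$ lie in the affine hull of $\mathcal Q$. So they lie in $\mathcal Q$ for $|\lambda-1|\le\lambda_0$, with some $\lambda_0>0$. Let $\mathcal Q_0$ be this segment.

With $f(u)=(1/2+u)e_1$,
$$M_\lambda G(f(u))=M_0\Big(\frac{\mathbb 1}{c}+\lambda h(u)\Big(e_1-\frac{\mathbb 1}{c}\Big)\Big),\qquad h(u)=\frac{e^{1/2+u}-1}{e^{1/2+u}+c-1}.$$
It therefore suffices to choose $\lambda(u)$ so that $g(u)=\lambda(u)h(u)-h(0)$ has vanishing moments up to order $K$.

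Fix an integer $A\ge4$ with $|h(0)/h(u)-1|\le\lambda_0/2$ for $|u|\le1/A$. Start with $\lambda(u)=h(0)/h(u)$ on that interval and $\lambda(u)=1$ elsewhere. Then $g=0$ on the interval and $|g|\le2$ outside it.

Let $k=4AmK$, with $m$ an integer to be fixed. The nodes $t_i=i/(2AK)$, $0\le i\le K$, are values of $u$. On $[-1,1]$ their Lagrange polynomials satisfy
$$|\pi_i|\le\frac{(4AK)^K}{i!\,(K-i)!}\le(8eA)^K .$$
Changing each $g(t_i)$ to $-\mathbb E[\pi_i(u)g(u)]/P(u=t_i)$ cancels all the required moments. By (6), each change has size at most
$$4(k+1)(8eA)^Ke^{-mK/A}.$$
For a large constant $m$, this is at most $\lambda_0h(0)/2$ for every $K\ge1$. Since $h(t_i)\ge h(0)>0$, the corrected $\lambda(t_i)$ stays within $\lambda_0$ of one.

Predicting class 1 has regret $|h(-1)|$ at $u=-1$, and predicting any other class has regret $h(1)$ at $u=1$. Hence $\ell_0\ge2^{-k}/C$. Take the largest $K$ with $2^{-k}/C\ge2\varepsilon$, so that $K=\Theta(\log(1/\varepsilon))$.

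Lemma 4 gives $q/\tau^2\ge\varepsilon d^{-2}N_0^K$. For small $\varepsilon$ and $N\ge1/\varepsilon$ we have $N_0\ge\sqrt N$, and the claim follows. ∎
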